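# Continual Counting Makes the Cost of Privacy Additive in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Private continual counting releases all prefix sums of a stream with polylogarithmic error, and it is a standard subroutine in private online learning. It has been of little help for adversarial bandits, where the sums of interest are importance-weighted and one user can change them by a large amount. For $K$ arms, $T$ rounds and an oblivious adversary, the best previous $\varepsilon$-differentially private regret bound we know of is $O(\sqrt{KT/\varepsilon})$. Known lower bounds are only about $\sqrt{KT}+K/\varepsilon$.

We close this polynomial gap with a learner that sees its data only through two continual counters. The learner 1) has expected regret $O(\sqrt{KT}+K\log^3(T)/\varepsilon)$ on every sequence, 2) simultaneously attains the optimal gap-dependent regret on stochastic inputs, up to the same additive term, and 3) uses $O(K)$ average time per round. Privacy therefore costs only a constant factor down to $\varepsilon\approx\sqrt{K/T}$, and this threshold is optimal up to logarithms. For adversarial linear bandits in dimension $d$, the same idea gives regret $O(d\sqrt{T\log T}+d^2\log^3(T)/\varepsilon)$.

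## 1 Introduction

A clinic assigning treatments, or a website choosing advertisements, learns from one person at a time. Each response influences the choices made for later people, so the sequence of choices can reveal it. Differential privacy under continual observation (Dwork et al., 2010; Chan et al., 2011) limits what such a sequence reveals.

The basic tool in this setting is *continual counting*, the private release of running sums. The binary mechanism solves it with maximum error $O(\log^2(T)/\varepsilon)$. Andersson and Pagh (2023), motivated by private learning, gave a smooth variant with lower variance and the same time and space usage. What makes counters valuable for learning is that they can make the cost of privacy *additive*. If the gains of all $K$ actions are revealed in every round, they give regret $O(\sqrt{T\log K})+\tilde O(K/\varepsilon)$ (Agarwal and Singh, 2017).

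In the examples above, only the gain of the chosen action is revealed. This is the *bandit* problem. Without statistical assumptions, a learner estimates gains by dividing each observation by the probability of the chosen action. Rarely chosen actions then produce very large stream elements, and the counter needs correspondingly large noise. In all earlier bounds that we know for this problem, a power of $1/\varepsilon$ multiplies a power of $T$. We show that an additive cost is achievable here too.

### 1.1 Our contributions

Our main result is a reduction from adversarial bandits to continual counting. A counter with maximum error $\alpha$ yields regret $O(\sqrt{KT}+K\alpha\log T)$. With the binary mechanism this gives the following.

**Theorem 1.1 (Multi-armed bandits).** *For all $K,T\ge2$ and $0<\varepsilon\le1$ there is an $\varepsilon$-differentially private learner with both of these guarantees.*

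1. *On every fixed sequence of gains in $[0,1]^K$, its expected regret is*
$$O\Big(\sqrt{KT}+\frac{K\log^3T}{\varepsilon}\Big).$$
2. *On i.i.d. gain vectors with a unique best arm $i^*$ and gaps $\Delta_i$, its pseudo-regret is*
$$O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac{K\log^3T}{\varepsilon}\Big).$$

*The learner stores $O(K\log T)$ numbers. With probability at least $1-2/T$ it uses $O(KT)$ arithmetic operations in total.*

Every $\varepsilon$-private learner has worst-case regret $\Omega\big(\sqrt{KT}+\frac K\varepsilon\log(1+\frac{\varepsilon T}K)\big)$ when $K\le T$ (Section 4). So the first term is optimal up to a constant, and the second up to logarithmic factors. Table 1 compares the known bounds.

| Learner | Adversarial regret | Non-private order of regret for |
|---|---|---|
| Tossou and Dimitrakakis (2017); Agarwal and Singh (2017) | $\tilde O(\sqrt{KT}/\varepsilon)$ | constant $\varepsilon$, up to logarithms |
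| Asi, Raman and Talwar (2025) | $O(\sqrt{KT/\varepsilon})$ | constant $\varepsilon$ |
| **Theorem 1.1** | $O(\sqrt{KT}+K\log^3(T)/\varepsilon)$ | $\varepsilon\ge\sqrt{K/T}\,\log^3T$ |
| Lower bound | $\Omega(\sqrt{KT}+K/\varepsilon)$ | requires $\varepsilon=\Omega(\sqrt{K/T})$ |

*Table 1: Expected regret of $\varepsilon$-private learners against an oblivious adversary, for $K/T\le\varepsilon\le1$.*

The method also applies to infinite action sets.

**Theorem 1.2 (Linear bandits).** *Let $\mathcal K\subset\mathbb R^d$ be a convex body, $T\ge2$ and $0<\varepsilon\le1$. There is an $\varepsilon$-differentially private bandit learner whose expected regret, on every fixed sequence of affine gains $g_t:\mathcal K\to[0,1]$, is at most*
$$8d\sqrt{T\ln T}+O\Big(\frac{d^2\log^3T}{\varepsilon}\Big).$$

Even without privacy, some bodies require regret $\Omega(d\sqrt T)$ (Dani et al., 2007).

**Sketch of technical ideas.** We keep each arm's weight fixed for a block of rounds. Within the block, its importance-weighted sum is a known multiple of a sum of bounded terms, which an ordinary counter can track. Blocks have two costs: the weight becomes stale, and each update absorbs noise permanently.

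We pay for both with a correction that moves probability towards arms that have done well in their current block. Over a block, the correction earns an amount proportional to the *square* of the block's sum. This covers the staleness. If we close a block only when its sum is large, it covers the noise as well.

The correction is computed from a second counter, and we discard whatever we observe in rounds that use it. The second counter's noise therefore never enters the data. Since the correction is linear in this noise, the noise has no effect on the expected gain.

**Limitations.** The regret bounds hold in expectation, for an oblivious adversary and a known horizon. The constants are large, and we make no claim about practical performance. We do not determine the exact power of $\log T$ in the privacy term. For Theorem 1.2 we claim neither computational efficiency nor optimality of the factor $d^2$.

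### 1.2 Related work

The binary mechanism is due to Dwork et al. (2010) and Chan et al. (2011). Its maximum error was recently shown to be asymptotically optimal (Bairaktari et al., 2026; Harrison and Leeman, 2026). For private learning with full feedback, see Agarwal and Singh (2017), Asi et al. (2023, 2024) and Li and Ye (2026).

Smith and Thakurta (2013) applied tree aggregation under bandit feedback, with regret growing polynomially faster than $\sqrt T$. Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017) reached order $\sqrt T/\varepsilon$ by perturbing every observation. The latter paper also treats linear bandits. The closest work is that of Asi, Raman and Talwar (2025), who play one arm for about $1/\varepsilon$ rounds and perturb the average.

Additive bounds were known for *stochastic* bandits. There the optimal gap-dependent rate is $\sum_i\log(T)/\Delta_i+K\log(T)/\varepsilon$ (Shariff and Sheffet, 2018; Sajed and Sheffet, 2019). Azize and Basu (2022) give minimax lower bounds, and Hanna et al. (2022) treat the linear case. The upper bounds in this line of work rely on the gains being i.i.d.

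Several of our ingredients are borrowed:

- The weights combine the polynomial potential of Audibert and Bubeck (2009) with a logarithmic barrier, in the spirit of the hybrid regularizers of Bubeck et al. (2018). They are applied to regrets, as in Hart and Mas-Colell (2001).
- Biasing estimates upwards goes back to Auer et al. (2002).
- The stochastic guarantee uses the self-bounding argument of Zimmert and Seldin (2021).
- Cutting a stream at noisy threshold crossings appears in Dwork et al. (2015).
- Agarwal and Singh (2017) observed that, with full feedback and linear gains, counter noise is nearly harmless in expectation.

What is new, to our knowledge, is the correction that pays for the blocks, and its separation from the feedback.

## 2 Preliminaries

We write $e_i$ for the $i$th unit vector and $\|v\|_Q=\sqrt{v^\top Qv}$. The Laplace distribution with scale $b$ is $\mathrm{Lap}(b)$. Throughout, $0<\varepsilon\le1$.

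### 2.1 Bandit feedback

Gain vectors $g_1,\dots,g_T\in[0,1]^K$ are fixed in advance. In round $t$ the learner picks an arm $a_t\in[K]$ and observes only $g_t(a_t)$.

**Definition 2.1 (Regret).** The expected regret is $\max_j\sum_tg_t(j)-\mathbb E\sum_tg_t(a_t)$. If the $g_t$ are i.i.d. with best arm $i^*$, the gaps are $\Delta_i=\mathbb E[g_t(i^*)-g_t(i)]$ and the pseudo-regret is $\mathbb E\sum_t\Delta_{a_t}$.

For linear bandits, replace $[K]$ by $\mathcal K$ and the vectors $g_t$ by affine functions.

### 2.2 Differential privacy

**Definition 2.2 (Private learner).** Two gain sequences are *neighboring* if they differ in one round. A learner is $\varepsilon$-differentially private ($\varepsilon$-DP) if passing to a neighboring sequence changes the probability of any event concerning $(a_1,\dots,a_T)$ by a factor of at most $e^\varepsilon$.

### 2.3 Differentially private continual counting

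**Definition 2.3 (Counter).** A *counter* receives $y_1,\dots,y_T\in\mathbb R^n$ and outputs
$$\mathcal M(t)=y_1+\dots+y_t+N(t),\qquad \mathcal M(0)=N(0)=0.$$
The noise $N=(N(1),\dots,N(T))$ is drawn in advance from a density $f$ with $f(N)=f(-N)$.

The counter is *$\varepsilon$-private* if, for all $s$ and $v$, adding $v$ to each of $N(s),\dots,N(T)$ changes $f$ by a factor of at most $e^{\varepsilon\|v\|_1}$. It has *error $\alpha$* if $\Pr[\max_t\|N(t)\|_\infty>\alpha]\le1/T$.

**Lemma 2.4 (Binary mechanism).** *Let $h=\lceil\log_2(T+1)\rceil$. There is an $\varepsilon$-private counter with error $\frac{2h}{\varepsilon}(h+\ln(2nT^2))$. It uses $O(n\log T)$ space and $O(nT)$ total time.*

The smooth binary mechanism of Andersson and Pagh (2023), run with Laplace noise, would serve equally well. Our streams depend on earlier outputs, so we need the following standard fact.

**Lemma 2.5 (Adaptive use).** *Suppose a learner feeds $y_t$ to two independent $\varepsilon_0$-private counters. Suppose that its decisions depend only on its own coins and earlier outputs. Suppose also that, given these, $y_t$ is a function of $g_t(a_t)$ whose range has $\ell_1$-diameter at most $\sigma$. Then the learner is $2\sigma\varepsilon_0$-DP.*

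*If its outputs also include the sums of $y_t$ over disjoint, adaptively chosen blocks, each with fresh $\mathrm{Lap}(1/\varepsilon_0)^n$ noise, then it is $3\sigma\varepsilon_0$-DP.*

Both lemmas are proved in Appendix A.

## 3 Our mechanism

### 3.1 Closer analysis of batching

This subsection is motivation and is not used in the proofs. Consider a one-dimensional gradient method with step size $\eta$ and increments $y_t\in[-1,1]$. Its regret is of order $1/\eta+\eta\sum_ty_t^2$.

Suppose that it updates once per block, using the block sum $S$ plus noise of size $1/\varepsilon$. Each block then costs $\eta(S^2+\varepsilon^{-2})$. With blocks of length $n$ we may have $S=n$, for a total of $\eta T(n+\frac1{n\varepsilon^2})\ge2\eta T/\varepsilon$. This is where the rate $\sqrt{T/\varepsilon}$ comes from.

Now let $S_t$ be the partial sums within a block. They satisfy
$$2\sum_tS_{t-1}y_t=S^2-\sum_ty_t^2 .$$
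A learner that displaces its action by $4\eta S_{t-1}$ thus earns $2\eta S^2$, less a term of the non-private order. Half of this cancels $\eta S^2$. The other half cancels $\eta\varepsilon^{-2}$, provided the block ends with $|S|\ge1/\varepsilon$. The displacement only has to be correct in expectation.

### 3.2 A learner built from two counters

To get a privacy term linear in $K$, we give each arm its own blocks. Let $\mathcal M,\mathcal M'$ be independent $(\varepsilon/16)$-private counters on $\mathbb R^K$, with noise $N,N'$ and error $\alpha\ge4$. Put
$$B=10^4\alpha,\qquad z_0=2KB .$$
We assume $T\ge z_0$. Otherwise, always playing arm 1 meets the regret bounds. In particular $K\le T$, so Lemma 2.4 gives $\alpha=O(\log^2(T)/\varepsilon)$.

For each arm $i$ the learner stores:

- a *deficit* $z_i$, initially $z_0$;
- a *clock* $A_i$ and a saved copy $\bar A_i$, both initially 1;
- two noisy *balances* $\hat S_i$ and $\tilde S_i$, both initially 0.

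These determine the weights and the base distribution:
$$w_i=\frac{\bar A_i}{z_i^2}+\frac B{z_i},\qquad W=\sum_iw_i,\qquad p=\frac wW .$$
To *reset* arm $i$ means to perform the simultaneous assignments
$$z_i\leftarrow z_i-\hat S_i-2\alpha/w_i,\qquad\bar A_i\leftarrow A_i,\qquad\hat S_i\leftarrow0,\qquad\tilde S_i\leftarrow0 .$$
The weight $w_i$ changes only when arm $i$ is reset.

**Algorithm 1.** In round $t$:

1. Toss a fair coin.
   - *Measuring round (heads).* Play $a_t\sim p$ and set $y_t=2Wg_t(a_t)(e_{a_t}-p)$.
   - *Correcting round (tails).* Let $u_i=4w_i\tilde S_i/z_i$. Play $a_t\sim q=p+2\sum_iu_i(e_i-p)$ and set $y_t=0$.
2. Feed $y_t$ to both counters. For every $i$:
   - add $(\mathcal M_i(t)-\mathcal M_i(t-1))/w_i$ to $\hat S_i$;
   - add $(\mathcal M'_i(t)-\mathcal M'_i(t-1))/w_i$ to $\tilde S_i$;
   - add $1-p_i$ to $A_i$.
3. Reset every arm with $|\hat S_i|\ge z_i/40$ or $A_i\ge2\bar A_i$.
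4. While $W>2$: subtract $\kappa=\min_i(\hat S_i+z_i/40)$ from all balances, then reset every arm with $\hat S_i=-z_i/40$.

If some $|\hat S_i|$ or $|\tilde S_i|$ ever exceeds $z_i/32$, the learner *aborts*. From then on it plays arm 1 and feeds zeros to the counters.

We call the subtraction in step 4 a *shift*. A reset with $|\hat S_i|\ge z_i/40$ is a *threshold reset*, and any other reset is a *clock reset*. Each clock reset at least doubles $\bar A_i$, and $\bar A_i\le T+1$. So each arm has at most $\log_2(T+1)$ clock resets.

**The algorithm is well defined and private.** We will often use
$$w_iz_i\ge B,\qquad\text{that is,}\qquad\alpha/w_i\le10^{-4}z_i. \tag{1}$$
Together with the abort rule, this keeps $z_i$ positive.

Step 4 terminates. Each of its resets multiplies $z_i$ by more than $1.02$, and two consecutive resets of arm $i$ in the loop are separated by a total shift of $z_i/40$. An infinite loop would therefore shift by an infinite amount. It would then reset every arm infinitely often and drive $W$ to 0, a contradiction.

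Initially $W\le1$, so $W\le2$ at the start of every round. The entries of $q$ sum to 1. Since $|u_i|\le w_i/8$ and $w_i\le2p_i$,
$$q_i=p_i\Big(1-2\sum_ju_j\Big)+2u_i\ge\frac{p_i}2-\frac{w_i}4\ge0 .$$

Finally, changing $g_t(a_t)$ moves $y_t$ by at most $4W\le8$ in $\ell_1$. By Lemma 2.5, Algorithm 1 is $\varepsilon$-DP.

**True balances.** Let $\mathcal G$ be the event that all entries of $N$ and $N'$ are at most $\alpha$ in absolute value. It fails with probability at most $2/T$, which adds at most 2 to the regret. *For the rest of this subsection we condition on $\mathcal G$.* Under this conditioning $N$, $N'$ and the learner's coins are still independent, and $N'$ has mean zero by symmetry.

For the analysis, define the true balance $S_i$. It starts at 0, increases by $y_t(i)/w_i$ in step 2, decreases by $\kappa$ in a shift, and returns to 0 at a reset. Write $s_i=S_i/z_i$.

**Lemma 3.1.** *At all times $|\hat S_i-S_i|\le2\alpha/w_i$, $|\tilde S_i-S_i|\le2\alpha/w_i$ and $|s_i|\le0.0253$. The learner never aborts. At a threshold reset, $|s_i|\ge0.0248$.*

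*Proof.* Let $\tau$ be the round of the last reset of arm $i$, or 0 if there was none. Let $t$ be the last round fed to the counters. The weight $w_i$ has been constant since that reset, so the noise telescopes:
$$\hat S_i-S_i=\frac{N_i(t)-N_i(\tau)}{w_i},\qquad\tilde S_i-S_i=\frac{N'_i(t)-N'_i(\tau)}{w_i}. \tag{2}$$
By (1), both differences are at most $2\alpha/w_i\le0.0002z_i$ in absolute value. This also gives the claim about threshold resets.

At the start of a round and throughout step 4 we have $|\hat S_i|\le z_i/40$, so $|s_i|\le0.0252$. Step 2 changes $s_i$ by $|y_t(i)|/(w_iz_i)\le4/B\le0.0001$. Both noisy balances therefore stay within $0.0255z_i<z_i/32$ of zero. ∎

**What the correction earns.** In formulas about round $t$, state variables take their values at the start of that round. Define
$$r_t(i)=g_t(i)-\langle p,g_t\rangle,\qquad P_t=4\sum_iw_is_ir_t(i).$$
Let $\mathbb E_t$ average over the learner's coins in round $t$ only. From the definition of $y_t$,
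$$\sum_iy_t(i)=0,\qquad\mathbb E_t\,y_t(i)=w_ir_t(i),\qquad\mathbb E_t\,y_t(i)^2\le2W^2p_i(1-p_i)\le4w_i(1-p_i). \tag{3}$$

**Lemma 3.2.** $\mathbb E\,g_t(a_t)=\mathbb E[\langle p,g_t\rangle+P_t]$.

*Proof.* The arm is drawn from $(p+q)/2$, so $\mathbb E_t\,g_t(a_t)=\langle p,g_t\rangle+\sum_iu_ir_t(i)$. By (2),
$$u_i=4w_is_i+\frac{4\big(N_i'(t-1)-N_i'(\tau)\big)}{z_i}.$$
Correcting rounds feed $y_t=0$, and the learner never aborts. Hence the stream $y$, the reset times, and the variables $z,A,\bar A,\hat S,S$ are functions of $N$ and the learner's coins alone. In particular $(\tau,z_i,r_t(i))$ is independent of $N'$. The second part of $u_i$ therefore contributes zero in expectation. ∎

**A potential function.** Let $\mu$ be the total amount shifted so far, and define
$$\Phi=\mu+\sum_i\phi_i,\qquad\phi_i=\frac{\bar A_i}{z_i}-B\ln z_i+w_iS_i+\frac{2w_iS_i^2}{z_i}+\frac{2(A_i-\bar A_i)}{z_i}.$$
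We drop the index $i$ when discussing one arm. For $x<1$ we have $-\ln(1-x)\le x/(1-x)$. Since $wz=\bar A/z+B$, this gives
$$\frac{\bar A}{z(1-x)}-B\ln\big(z(1-x)\big)\le\frac{\bar A}z-B\ln z+wz\,\frac x{1-x}. \tag{4}$$

The next lemma is the key step. There may be polynomially many threshold resets, and each absorbs noise, but none of them raises the potential.

**Lemma 3.3.** *Shifts and threshold resets do not increase $\Phi$. A clock reset increases $\Phi$ by at most $5\alpha$.*

*Proof.* During a shift $W>2$, so
$$\frac{d\Phi}{d\mu}=1-\sum_iw_i(1+4s_i)\le1-\tfrac78W<0 .$$

A reset replaces $z$ by $z(1-x)$, where $x=(\hat S+2\alpha/w)/z$. By Lemma 3.1 and (1), we have $s\le x\le s+4\alpha/(wz)$ and $|x|\le0.03$. On $[-0.03,0.03]$ the derivative of $x/(1-x)$ lies between 0 and $5/4$. Thus
$$\frac x{1-x}\le\frac s{1-s}+\frac{5\alpha}{wz}\le s+1.1s^2+\frac{5\alpha}{wz}.$$
The new value of $\phi$ is the left side of (4) plus $(A-\bar A)/(z(1-x))$. This last term is at most $2(A-\bar A)/z$. So $\phi$ increases by at most
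$$wz(s+1.1s^2)+5\alpha-wz(s+2s^2)=5\alpha-0.9\,wzs^2 .$$
At a threshold reset, $0.9\,wzs^2\ge0.9\cdot10^4\alpha\cdot0.0248^2>5\alpha$. ∎

Write $p_t$ for the base distribution in round $t$. The clock after that round is $A_i(t)=1+\sum_{\ell\le t}(1-p_\ell(i))$. Set
$$v_t(i)=(1-p_t(i))\sqrt{\frac{p_t(i)}{A_i(t)}},\qquad V=\sum_t\sum_iv_t(i).$$

**Lemma 3.4.** *The increase $D_t$ of $\Phi$ in step 2 of round $t$ satisfies $D_t\le2$ and $\mathbb E_tD_t\le P_t+25\sum_iv_t(i)$.*

*Proof.* Expanding the square and using $\sum_iy_t(i)=0$,
$$D_t=4\sum_is_iy_t(i)+2\sum_i\frac{y_t(i)^2}{w_iz_i}+2\sum_i\frac{1-p_i}{z_i}.$$
We have $\|y_t\|_1\le8$, $\|y_t\|_\infty\le4$ and $\sum_i1/z_i\le W/B\le 2/B$. So $D_t\le1+68/B\le2$.

By (3), $\mathbb E_tD_t\le P_t+10\sum_i(1-p_i)/z_i$. Step 3 ensures $A_i(t)\le2\bar A_i+1\le3\bar A_i$, and $\bar A_i/z_i^2\le w_i\le2p_i$. Therefore $1/z_i\le\sqrt{6p_i/A_i(t)}$. Finally $10\sqrt6<25$. ∎

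**Resulting regret.**

**Proposition 3.5.** *For every arm $j$,*
$$\mathbb E\sum_t\big(g_t(j)-g_t(a_t)\big)\le25\,\mathbb EV+O(K\alpha\log T).$$

*Proof.* Let $\Phi_0,\Phi_T$ be the initial and final potentials, and let $\Gamma=5\alpha K\log_2(T+1)$. Lemmas 3.3 and 3.4 give
$$\Phi_T-\Phi_0\le2T+\Gamma,\qquad\mathbb E[\Phi_T-\Phi_0]\le\mathbb E\sum_tP_t+25\,\mathbb EV+\Gamma. \tag{5}$$

Let $R_i=\sum_ty_t(i)/w_i$, where each term uses the weight of its own round. By (3), $\mathbb ER_i=\mathbb E\sum_tr_t(i)$. Also $R_i\ge-2T$, since each term is at least $-2$.

Consider the positive quantity $z_i-S_i$. Step 2 decreases it by $y_t(i)/w_i$, and a shift increases it by $\kappa$. A reset does not increase it, because $\hat S_i+2\alpha/w_i\ge S_i$. At the end, therefore,
$$0<z_i-S_i\le z_0-R_i+\mu\le z_0+2T+\mu. \tag{6}$$

Taking $x=s_i$ in (4) shows that $\phi_i\ge-B\ln(z_i-S_i)$. Since $\Phi_0\le1-KB\ln z_0$, we get
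$$\mu\le\Phi_T-\Phi_0+1+KB\ln\Big(1+\frac{2T+\mu}{z_0}\Big). \tag{7}$$
The last term is at most $T+\mu/2$, because $z_0=2KB$. With the first part of (5), this gives $\mu\le6T+2\Gamma+2$. The assumption $T\ge z_0$ implies $\Gamma\le T^2/4000$, so the logarithm in (7) is at most $2\ln T$.

By (6), $R_j\le z_0+\mu$. Combining this with (7) and the second part of (5),
$$\mathbb E\sum_t\big(r_t(j)-P_t\big)\le25\,\mathbb EV+z_0+\Gamma+1+2KB\ln T .$$
By Lemma 3.2, the left side equals $\mathbb E\sum_t(g_t(j)-g_t(a_t))$. ∎

**Lemma 3.6.** *Let $n_i=\sum_tp_t(i)$. Then $V\le5\sqrt{KT}$. Moreover, $V=O\big(\sum_{i\ne j}\sqrt{n_i\ln T}\big)$ for every arm $j$.*

*Proof.* Since $1-p_t(i)=A_i(t)-A_i(t-1)$, for every $\tau$ we have
$$\sum_{t\le\tau}v_t(i)\le\sum_{t\le\tau}\frac{A_i(t)-A_i(t-1)}{\sqrt{A_i(t)}}\le2\big(\sqrt{A_i(\tau)}-1\big). \tag{8}$$
In a round with $A_i(t)\ge t/2$ we have $v_t(i)\le\sqrt{2p_t(i)/t}$. If there are other rounds, let $\tau$ be the last of them. Then $n_i\ge\tau+1-A_i(\tau)>A_i(\tau)$, so by (8) these rounds contribute at most $2\sqrt{n_i}$. Hence
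$$\sum_tv_t(i)\le\sum_t\sqrt{2p_t(i)/t}+2\sqrt{n_i}. \tag{9}$$
Summing over $i$ and applying Cauchy–Schwarz gives $V\le(2\sqrt2+2)\sqrt{KT}\le5\sqrt{KT}$.

For the second claim, Cauchy–Schwarz over $t$ bounds (9) by $O(\sqrt{n_i\ln T})$. We use this for $i\neq j$. For arm $j$ we have $A_j(T)=1+\sum_{i\ne j}n_i$, so (8) bounds its contribution by $2\sum_{i\ne j}\sqrt{n_i}$. ∎

**Time and space.** Apart from the counters, the learner stores $O(K)$ numbers. Each round and each iteration of step 4 takes $O(K)$ operations. Every such iteration contains a threshold reset, so it suffices to count those.

Within one round, $\bar A_i$ grows by a factor of at most 3 and $z_i$ shrinks by at most 3%. So $W\le7$ at all times. Step 2 and the shifts therefore move the vector $(w_iS_i)_i$ by at most $8T+7\mu=O(T\log T)$ in $\ell_1$. A threshold reset requires $w_i|S_i|\ge0.0248B$, and $B\ge\log_2T$ for the counter of Lemma 2.4. Hence there are $O(T)$ threshold resets.

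**Finishing the proof of Theorem 1.1.** Privacy and efficiency were shown above. Part 1 follows from Proposition 3.5, the bound $V\le5\sqrt{KT}$, and $\alpha=O(\log^2(T)/\varepsilon)$.

For part 2, let $\bar R$ be the pseudo-regret conditioned on $\mathcal G$, an event independent of the gains. The measuring rounds alone give $\bar R\ge\frac12\sum_i\Delta_i\,\mathbb En_i$. Apply Proposition 3.5 with $j=i^*$ and average over the gains. By Lemma 3.6 and Jensen's inequality, there is a constant $c$ such that
$$\bar R\le c\sum_{i\ne i^*}\sqrt{\mathbb En_i\ln T}+O(K\alpha\log T)\le\sum_{i\ne i^*}\Big(\frac{\Delta_i\,\mathbb En_i}4+\frac{c^2\ln T}{\Delta_i}\Big)+O(K\alpha\log T).$$
The terms $\Delta_i\,\mathbb En_i/4$ sum to at most $\bar R/2$. Rearranging completes the proof. ∎

**Other privacy notions.** The regret analysis uses only that the counters have independent, symmetric, additive noise of size at most $\alpha$. The Gaussian binary mechanism satisfies $\rho$-zCDP on adaptively chosen streams, with error $O(\log^{3/2}(T)/\sqrt\rho)$ (Jain et al., 2023). Using it, we get a $\rho$-zCDP learner with privacy term $O(K\log^{5/2}(T)/\sqrt\rho)$ for $\rho\le1$.

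### 3.3 Extension to linear bandits

Let $\gamma_t\in\mathbb R^d$ be the gradient of $g_t$. We may assume $d\le T$, since Theorem 1.2 is trivial otherwise. Define
$$\Lambda(\theta)=\ln\mathbb E_{a\sim\mathrm{Unif}(\mathcal K)}\,e^{\langle\theta,a\rangle},\qquad x=\nabla\Lambda(\theta),\qquad Q=\nabla^2\Lambda(\theta).$$
Here $x$ and $Q$ are the mean and covariance of the log-concave density on $\mathcal K$ proportional to $e^{\langle\theta,a\rangle}$.

Bubeck and Eldan (2015) proved that $\Lambda$ is self-concordant and that its conjugate is a self-concordant barrier for $\mathcal K$. The standard upper bound and ellipsoid inclusion for such functions (Nesterov, 2004, Section 4.1) give
$$\Lambda(\theta+v)\le\Lambda(\theta)+\langle x,v\rangle+\|v\|_Q^2\qquad\text{if }\|v\|_Q\le\tfrac12, \tag{10}$$
$$x+u\in\mathcal K\qquad\text{if }\|u\|_{Q^{-1}}\le1. \tag{11}$$

**Lemma 3.7.** *There is $m=O(d)$ such that, for every $\theta$, some points $b_1,\dots,b_m\in\mathcal K$ have empirical mean $\bar b$ and empirical covariance $C$ satisfying $\|\bar b-x\|_{Q^{-1}}\le1/2$ and $C\succeq Q/4$.*

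*Proof.* Sample the points independently from the density above. Adamczak et al. (2010) show that there are absolute constants $c_1,c_2>0$ with the following property. For $m\ge c_1d$ samples from an isotropic log-concave law, the empirical second moment is within $1/2$ of the identity in operator norm with probability at least $1-e^{-c_2\sqrt d}$. On that event, $\frac1m\sum_j(b_j-x)(b_j-x)^\top\succeq Q/2$.

By Markov's inequality, $\|\bar b-x\|_{Q^{-1}}>1/2$ has probability at most $4d/m$. So both conditions hold with positive probability when $m/d$ is a large enough constant. Subtracting $(\bar b-x)(\bar b-x)^\top\preceq Q/4$ gives $C\succeq Q/4$. ∎

Given such points, define $H:\mathbb R^m\to\mathbb R^d$ by $He_j=2C^{-1}(b_j-\bar b)$. The outer products of the vectors $C^{-1/2}(b_j-\bar b)$ sum to $mI$. Together with $Q\preceq4C$, this yields
$$\|Hv\|_Q\le4\sqrt m\,\|v\|_2\le4m\|v\|_\infty,\qquad\frac1m\sum_j\|He_j\|_Q^2\le16d. \tag{12}$$

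Take two independent $(\varepsilon/3)$-private counters on $\mathbb R^m$ from Lemma 2.4, and let $\alpha$ be their error. Set
$$\eta=\min\Big\{\frac14\sqrt{\frac{\ln T}T},\ \frac1{800m\alpha}\Big\}.$$

**Algorithm 2.** Start with $\theta=0$ and proceed in blocks. During a block, $\theta$, $x$, $Q$, the points $b_j$ and the map $H$ are fixed. Let $Y$ be the sum of the $y_t$ in the current block, and let $S=\eta HY$. Let $\hat S$ and $\tilde S$ be the estimates of $S$ obtained by replacing $Y$ with the increase of $\mathcal M$ and $\mathcal M'$, respectively, over the block. In round $t$:

1. Toss a fair coin.
   - On heads, play $b_J$ for a uniform $J\in[m]$ and set $y_t=g_t(b_J)e_J$.
   - On tails, play $2x-\bar b+8Q\tilde S$, or $x$ if that point is outside $\mathcal K$. Set $y_t=0$.
2. Feed $y_t$ to both counters.
3. If $\|\hat S\|_Q\ge1/32$, release $Y+Z_t$ with $Z_t\sim\mathrm{Lap}(3/\varepsilon)^m$. Then set $\theta\leftarrow\theta+\eta H(Y+Z_t)$ and start a new block.

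*Proof of Theorem 1.2.* Privacy follows from Lemma 2.5 with $\sigma=1$.

Draw all the $Z_t$ in advance, and condition on every entry of $N,N',Z_1,\dots,Z_T$ being at most $\alpha$ in absolute value. This fails with probability at most $2/T+mTe^{-\varepsilon\alpha/3}\le3/T$. These variables remain independent and symmetric under the conditioning.

Put $\delta=4\eta m\alpha\le1/200$. By (12), in the $Q$-norm:

- both $\hat S$ and $\tilde S$ are within $2\delta$ of $S$;
- one round moves $S$ by at most $\delta$;
- $\eta HZ_t$ has norm at most $\delta$.

Thus $\|S\|_Q\le1/32+3\delta$ at all times, and $\|\tilde S\|_Q\le1/32+4\delta\le1/16$ at the start of each round. By (11), the point $2x-\bar b+8Q\tilde S$ lies in $\mathcal K$. Hence $\mathbb E_ta_t=x+4Q\tilde S$. As in Lemma 3.2, the stream, the blocks and $\theta$ are independent of $N'$, so
$$\mathbb Ea_t=\mathbb E[x+4QS].$$

We use the potential
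$$\Phi=\Lambda(\theta)+\langle x,S\rangle+2\|S\|_Q^2,$$
which starts at 0. Since $g_t$ is affine,
$$\mathbb E_tHy_t=\frac1m\sum_jC^{-1}(b_j-\bar b)\,g_t(b_j)=\gamma_t .$$
By (12), $\mathbb E_t\|Hy_t\|_Q^2\le8d$. So step 2 increases $\Phi$ in expectation by at most $\eta\langle x+4QS,\gamma_t\rangle+16\eta^2d$.

When a block ends, $\|S\|_Q\ge1/32-2\delta\ge\delta$. Averaging (10) over $Z_t$ gives
$$\mathbb E_{Z_t}\Lambda(\theta+S+\eta HZ_t)\le\Lambda(\theta)+\langle x,S\rangle+\|S\|_Q^2+\delta^2\le\Phi .$$
So step 3 does not increase $\Phi$ in expectation. At the end of the run, $\Phi\ge\Lambda(\theta+S)$ by (10). Therefore
$$\mathbb E\,\Lambda(\theta+S)\le\eta\,\mathbb E\sum_t\langle\gamma_t,a_t\rangle+16\eta^2dT. \tag{13}$$

Let $a^*$ be the best fixed action, and let $a'$ be the centroid of $(1-1/T)a^*+\mathcal K/T$. The total gain of $a'$ is within 1 of that of $a^*$. This subset of $\mathcal K$ has relative volume $T^{-d}$, so Jensen's inequality gives $\Lambda(v)\ge\langle v,a'\rangle-d\ln T$ for all $v$.

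The final value of $\theta+S$ has mean $\eta\sum_t\gamma_t$. Substituting into (13), and adding 3 for the failure event, bounds the expected regret by
$$\frac{d\ln T}\eta+16\eta dT+4\le8d\sqrt{T\ln T}+800\,md\alpha\ln T+4 .$$
Since $m=O(d)$ and $\alpha=O(\log^2(T)/\varepsilon)$, the theorem follows. ∎

## 4 Comparison of mechanisms

**Comparison with the best possible learner.** Without privacy, the worst-case regret is $\Omega(\min\{T,\sqrt{KT}\})$ (Auer et al., 2002). The lower bound on the privacy term comes from the group privacy argument used for stochastic bandits by Shariff and Sheffet (2018) and Azize and Basu (2022). We include a finite-horizon version for completeness.

**Proposition 4.1.** *Every $\varepsilon$-DP learner has expected regret at least $\frac K{16\varepsilon}\ln(1+\frac{\varepsilon T}K)$ on some gain sequence.*

*Proof.* Let $R$ be the worst-case expected regret. If $R\ge T/8$ the claim holds, so assume $R<T/8$.

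In the sequence $g$, let arm 1 always gain $1/2$ and all other arms gain 0. Some arm $i\ne1$ is played at most $2R/(K-1)\le4R/K$ times in expectation. With probability at least $1/2$ it is played at most $n=8R/K\le T/2$ times. Let $g'$ equal $g$, except that arm $i$ always gains 1.

Fix an action sequence that plays $i$ at most $n$ times. Form a hybrid that agrees with $g'$ in the rounds where $i$ is played, and with $g$ elsewhere. The observations under the hybrid and under $g'$ coincide, so the action sequence has the same probability under both. By group privacy, this is at least $e^{-\varepsilon n}$ times its probability under $g$.

Each such sequence has regret at least $T/4$ on $g'$, and no sequence has negative regret on $g'$. Hence $R\ge\frac T8e^{-\varepsilon n}$. With $u=8\varepsilon R/K$, this reads $ue^u\ge\varepsilon T/K$. Since $ue^u\le e^{2u}-1$, we get $u\ge\frac12\ln(1+\varepsilon T/K)$. ∎

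The minimax regret is thus $\min\{T,\sqrt{KT}+K/\varepsilon\}$, up to constants and a factor $O(\log^3T)$ on the term $K/\varepsilon$. When $\varepsilon T/K\ge T^{\Omega(1)}$, the upper and lower bounds on the privacy term differ by a factor $O(\log^2T)$.

**Comparison with earlier learners.** Fix $K$ and let $\varepsilon=T^{-\beta}$ with $0\le\beta\le1$. Up to logarithms, perturbing each observation gives the bound $T^{1/2+\beta}$, and fixed batches give $T^{1/2+\beta/2}$. Theorem 1.1 gives the optimal $T^{\max\{1/2,\beta\}}$. The difference is largest at $\varepsilon=\sqrt{K/T}$, where the bound falls from $K^{1/4}T^{3/4}$ to $\sqrt{KT}\log^3T$.

## 5 Conclusion and discussion

Two ordinary continual counters suffice to make the cost of privacy additive in adversarial bandits. Up to logarithmic factors, an oblivious adversary is therefore no harder for a private multi-armed bandit learner than a stochastic one.

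Of the three logarithms in the privacy term, one comes from the barrier and two from the counter. The maximum error of the binary mechanism is optimal, so removing the latter two would take more than a better counter. It would also be interesting to obtain the same regret with high probability, and to find the right power of $d$ in Theorem 1.2.

## A Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* Let $t^-$ be $t$ with its lowest set bit cleared. Put $N(t)=N(t^-)+X_t$, with independent $X_t\sim\mathrm{Lap}(h/\varepsilon)^n$. The density of $N$ is the product of the densities of the $X_t$, and it is symmetric.

Adding $v$ to $N(s),\dots,N(T)$ shifts $X_t$ by $v$ exactly when $s\in(t^-,t]$. These intervals are distinct and dyadic, with at most $h$ different lengths. So at most $h$ of them contain $s$, which proves privacy.

Each $N_i(t)$ is a sum of at most $h$ independent Laplace variables, so $\mathbb E\exp(\pm\varepsilon N_i(t)/(2h))\le(4/3)^h$. Markov's inequality and a union bound over $i$, $t$ and the sign give the stated error.

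Only the values $N(t),N(t^-),N((t^-)^-),\dots$ need to be kept. They form a stack of depth $O(\log T)$ with one push per round, which gives the time and space bounds. ∎

*Proof of Lemma 2.5.* Fix the learner's coins. If block sums are released, we may pretend that a noisy zero vector is released in every round where no block ends. The sequence $o$ of all outputs then has a fixed dimension. It determines the actions and the blocks, and together with the gains $g$ it determines the stream $y(o,g)$.

Each output is its own noise plus a function of earlier outputs. The map from noise to outputs is therefore a volume-preserving bijection. So the density of $o$ is the product of the noise densities, evaluated at $o$ minus the corresponding exact sums of $y(o,g)$.

For neighboring $g,g'$ and the same $o$, the streams $y(o,g)$ and $y(o,g')$ differ in one round, by at most $\sigma$ in $\ell_1$. Each counter's factor thus changes by at most $e^{\sigma\varepsilon_0}$. At most one block sum is affected, and its factor also changes by at most $e^{\sigma\varepsilon_0}$. Integrating over $o$ and averaging over the coins proves both claims. ∎
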